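\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\defeq}{\triangleq}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\hen}{\mathrm{h}}
\newcommand{\Imu}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dsum}{d_{\text{sum}}}

\begin{document}

\title{Secure Communication over Parallel and MIMO Interference Channels: A Carrier with Zero Secure GDoF Can Triple That of Another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a real two-user Gaussian interference channel with confidential messages and several carriers or antennas, under weak secrecy and with fixed gains known to all nodes. On one symmetric carrier with interference-to-signal ratio $\alpha$ (in decibel scale), Chen showed that cooperative jamming adds nothing to the secure sum generalized degrees-of-freedom (GDoF) when $\alpha\le 2/3$, and that the secure GDoF is zero when $\alpha\ge2$. We show that a carrier with $\alpha=2/3$ and a carrier with $\alpha=2$, worth $2/3$ and $0$ separately, are worth $2$ when jammed jointly. We also prove that, for almost all channel coefficients, no collection of parallel channels gains more than this factor of three. Both facts follow from a characterization of the secure GDoF region for arbitrary numbers of antennas, arbitrary link strengths and almost all coefficients. For such coefficients the region also gives a closed form for any number of symmetric carriers, and a necessary and sufficient condition for jamming to increase the secure sum GDoF.
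\end{abstract}

\section{Introduction}

Information-theoretic secrecy began with Shannon's cipher system \cite{Shannon} and Wyner's wiretap channel \cite{Wyner}. In the interference channel with confidential messages \cite{LMSY}, each of two receivers decodes one message and must learn nothing about the other. A transmitter can protect the other user's message by cooperative jamming \cite{TY}, and at high power the jamming works best when it is structured and aligned with the signal that it hides \cite{HY,XU14}.

Chen \cite{Chen} asked when such jamming is needed. For the symmetric single-antenna channel with interference-to-signal ratio $\alpha$, that work found the secure sum generalized degrees-of-freedom (GDoF) for almost all coefficients. Gaussian wiretap codebooks with interference treated as noise (GWC-TIN) are optimal for $\alpha\le2/3$, jamming does better for $2/3<\alpha<2$, and nothing is achievable for $\alpha\ge2$. This suggests a rule for a system with many carriers: leave the weak carriers unjammed, jam the intermediate ones, and discard the very strong ones. Deciding carrier by carrier is optimal for parallel wiretap channels, whose secure capacities add \cite{LPS}. In this work we determine how much can be gained over this rule.

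The largest possible gain is a factor of three. Carriers with $\alpha=2/3$ and $\alpha=2$ have secure sum GDoF $2/3$ and $0$, and neither benefits from jamming alone. Together they have secure sum GDoF $2$. Conversely, joint coding never gains more than a factor of three, for any number of parallel channels, symmetric or not, with any numbers of antennas. This holds under a nonresonance condition that almost all coefficients satisfy.

To prove this we find the secure GDoF region of every nonresonant two-user multiple-input multiple-output (MIMO) channel, with a separate strength for each pair of antennas. The region has two further consequences. For symmetric carriers, the secure sum GDoF is the minimum of six sums: three come from the bounds of \cite{Chen}, and three are new and cannot be omitted. Also, jamming increases the secure sum GDoF exactly when three explicit inequalities hold for one of the users. The three may be met on different carriers, which explains why the single-carrier rule fails.

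{\bf Some related works:} The closest work is \cite{Chen}. It was preceded by the secure degrees-of-freedom (DoF) result of \cite{XU14} for $\alpha=1$ and by the deterministic study in \cite{GTJ}. Later single-antenna GDoF results include the symmetric wiretap channel with a helper \cite{CG} and the Z channel \cite[Lemma~1]{CJ}. With multiple antennas and equally strong links, the secure DoF is known for the wiretap channel with a jammer \cite{NY}, and for the interference channel with $M$ antennas at both transmitters and $N$ at both receivers \cite{BU}. To our knowledge, the secure GDoF was not known even for two symmetric carriers of different strengths. Without secrecy, the MIMO GDoF region is given in \cite{KV}, and parallel interference channels are known to be inseparable \cite{CaJ,SSEP}.

Our scheme takes its split into private, middle and common layers from \cite{CG}, and its private covariance from \cite{KV}. Sorting error events by linear dependence is familiar from compute-and-forward \cite{LFPNG}, and rounding the received signals is a standard step \cite{BT}. The new ingredients are random alignment directions drawn from conditional covariance matrices, and a converse that extracts the three layer rates from an arbitrary code.

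Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:scheme} and~\ref{sec:error} contain the scheme and its error analysis, Section~\ref{sec:converse} the converse, and Section~\ref{sec:conclusion} the conclusion. The appendices contain the remaining proofs. We write $\Imu$, $\Hen$ and $\hen$ for mutual information, entropy and differential entropy, in bits. The order $\preceq$ is the positive semidefinite order, and $(x)^+=\max\{x,0\}$. The indices $k,\ell$ always satisfy $\{k,\ell\}=\{1,2\}$.

\section{System model and preliminaries}\label{sec:model}

\subsection{MIMO and parallel Gaussian interference channels}

Transmitter $k$ has $M_k$ antennas and receiver $k$ has $N_k$ antennas. The outputs are
\begin{equation}
y_k(t)=G_{kk}x_k(t)+G_{k\ell}x_\ell(t)+z_k(t),\qquad t=1,\dots,n,
\end{equation}
with independent noises $z_k(t)\sim\Nc(0,I)$ and power constraints $\frac1n\sum_t\E\|x_k(t)\|^2\le1$. Each entry of the four matrices has the form $h\sqrt{P^{\alpha}}$, with its own strength $\alpha\ge0$ and its own real coefficient $h$, neither depending on $P$. Any set of entries may be fixed at zero, and ``almost all'' refers to Lebesgue measure on the remaining coefficients. All nodes know the matrices.

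Transmitter $k$ encodes a uniform message $w_k$ of rate $R_k$ using private randomness, so $(w_1,x_1^n)$ and $(w_2,x_2^n)$ are independent. A rate pair is achievable if for every $\epsilon>0$ some code has $\Pr[\hat w_k\ne w_k]\le\epsilon$ and $\Imu(w_k;y_\ell^n)\le n\epsilon$ for $k=1,2$. The secure GDoF region $\Dc$ is the closure of the set of limits
\[
(d_1,d_2)=\lim_{P\to\infty}\frac{(R_1(P),R_2(P))}{\frac12\log P}
\]
of achievable pairs, and $\dsum\defeq\max_{\Dc}(d_1+d_2)$.

The \emph{parallel composition} of $L$ channels is the channel with the corresponding block-diagonal matrices. A \emph{symmetric carrier} with ratio $\alpha$ is the channel of \cite{Chen}: it has single antennas, direct strengths $1$, cross strengths $\alpha$, and coefficients $h_{11},h_{12},h_{21},h_{22}\in(1,2]$.

\subsection{Covariance matrices and their exponents}\label{sec:cov}

Let $x_1^*,x_2^*,\tilde z_1,\tilde z_2$ be standard Gaussian vectors, independent of each other and of the channel noise. Let $y_1^*,y_2^*$ be the outputs for the inputs $x_1^*,x_2^*$. Define the observations
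\[
o_{k,1}\defeq(y_\ell^*,\,x_\ell^*),\qquad o_{k,2}\defeq(y_\ell^*,\,G_{k\ell}x_\ell^*+\tilde z_k),\qquad o_{k,3}\defeq y_\ell^*
\]
and, for $a=1,2,3$, the $N_k\times N_k$ matrices
\begin{equation}
E_{k,a}\defeq\Cov(G_{kk}x_k^*\mid o_{k,a}),\quad
A_k\defeq\Cov(G_{kk}x_k^*\mid y_k^*),\quad
J_k\defeq\Cov(G_{k\ell}x_\ell^*\mid y_\ell^*).
\end{equation}
They satisfy
\[
G_{kk}(I+G_{\ell k}^\T G_{\ell k})^{-1}G_{kk}^\T=E_{k,1}\preceq E_{k,2}\preceq E_{k,3}.
\]

Each matrix describes a part of the signal space of receiver $k$. A desired signal in $E_{k,1}$ can be kept below the noise at receiver $\ell$. A signal in $E_{k,2}$ can be masked there by jamming that receiver $k$ does not hear. A signal in $E_{k,3}$ can be masked by jamming that reaches receiver $k$ in $J_k$. The two transmitters can align at receiver $k$ in $A_k$.

Let $S\succeq0$ be a matrix whose entries are ratios of finite linear combinations of real powers of $P$, as all of the above are. Then $\det(I+S)$ is also such a ratio, so there is an exponent $\delta(S)\ge0$ with
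\begin{equation}\label{eq:delta}
\log\det(I+S)=\delta(S)\log P+O(1),\qquad P\to\infty .
\end{equation}
The exponent is monotone in $S$, unchanged by positive constant factors, and additive over diagonal blocks. It also inherits from $\log\det$ the inequality
\begin{equation}\label{eq:submod}
\delta(S+S'+S'')+\delta(S)\le\delta(S+S')+\delta(S+S''),\qquad S,S',S''\succeq0.
\end{equation}
We abbreviate $p_k\defeq\delta(E_{k,1})$, $q_k\defeq\delta(E_{k,2})$ and $c_k\defeq\delta(E_{k,3})$.

Some coefficients must be excluded. For example, if all four matrices are equal, the receivers are statistically identical and no secrecy is possible. Put
\[
T_k(\lambda)\defeq\Cov(G_{kk}x_k^*-\lambda G_{k\ell}x_\ell^*\mid y_\ell^*),
\]
so that $T_k(0)=E_{k,3}$. We call the channel \emph{nonresonant} if
\begin{equation}\label{eq:nonres}
\delta\bigl(T_k(\lambda)+iA_k\bigr)\ge\delta(E_{k,3}+iA_k)\quad\text{for all rational }\lambda,\ i\in\{0,1\},\ k\in\{1,2\}.
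\end{equation}

\begin{lemma}\label{lm:generic}
(a) For any antenna numbers, strengths and zero pattern, almost all coefficients give a nonresonant channel.
(b) A symmetric carrier is nonresonant if $\alpha\ne1$, or if $h_{11}h_{22}/(h_{12}h_{21})$ is irrational.
(c) A parallel composition of nonresonant channels is nonresonant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

\subsection{Schemes without cooperative jamming}\label{sec:nojam}

We use the same coding theorem as \cite{Chen}.

\begin{lemma}[{\cite[Theorem~2]{LMSY}, \cite[Theorem~2]{XU15}}]\label{lm:code}
Let $(v_1,x_1)$ and $(v_2,x_2)$ be independent pairs, either finitely supported with $\|x_k\|\le1$ or Gaussian with $\E\|x_k\|^2<1$. The rates
\[
R_k=\Imu(v_k;y_k)-\Imu(v_k;y_\ell\mid v_\ell),\qquad k=1,2,
\]
are achievable whenever both are nonnegative. Transmitter $k$ uses a wiretap codebook for $v_k$ with randomization rate arbitrarily close to $\Imu(v_k;y_\ell\mid v_\ell)$, followed by the memoryless map from $v_k$ to $x_k$.
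\end{lemma}

The matrix form of GWC-TIN takes $x_k=v_k\sim\Nc\bigl(0,\frac1{2M_k}(I+G_{\ell k}^\T G_{\ell k})^{-1}\bigr)$. Both interfering signals then have covariance at most $I$. Hence $\Imu(v_k;y_\ell\mid v_\ell)\le N_\ell/2$ and $\Imu(v_k;y_k)\ge\frac12\log\det(I+E_{k,1}/(4M_k))$. Letting a user with $p_k=0$ stay silent, we obtain
\begin{equation}\label{eq:tin}
R_k\ge\frac{p_k}2\log P-O(1),\qquad k=1,2.
\end{equation}

To prove that jamming is necessary, we need to say what it means for an arbitrary code not to jam. We call a family of codes with discrete codeword sets \emph{jamming-free} if
\begin{equation}\label{eq:free}
\tfrac1n\Hen(x_k^n\mid y_k^n)=o(\log P),\qquad k=1,2.
\end{equation}
That is, neither transmitter hides a significant part of its signal from its own receiver. This covers every reliable encoder that uses $o(\log P)$ random bits per channel use, and in particular GWC-TIN.

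\section{Main results}\label{sec:main}

We begin with symmetric carriers. Define six functions of $\alpha$ by the following table.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{|c|c|c|}
\hline
 & 0\le\alpha\le1 & \alpha\ge1\\ \hline
F_1 & 1 & (2-\alpha)^+\\
F_2 & \max\{1-\alpha,\,2\alpha-1\} & \alpha\\
F_3 & 1-2\alpha/3 & \alpha/3\\ \hline
F_4 & \max\{1-\alpha,\,\alpha\} & 1\\
F_5 & 1-\alpha/2 & 1/2\\
F_6 & \max\{1-\alpha,\,1/2\} & \alpha/2\\ \hline
\end{array}
\]

\begin{theorem}\label{thm:sym}
Consider $L$ parallel symmetric carriers with ratios $\alpha_1,\dots,\alpha_L$. Assume that $h_{11}h_{22}/(h_{12}h_{21})$ is irrational on each carrier with $\alpha_m=1$. Then
\begin{equation}\label{eq:six}
\dsum=2\min_{1\le b\le6}\ \sum_{m=1}^LF_b(\alpha_m).
\end{equation}
Jamming-free codes fall short of $\dsum$ if and only if some carrier has $0<\alpha_m<2$ and some carrier, possibly another one, has $\alpha_{m'}>2/3$.
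\end{theorem}
\begin{proof}
This follows from Theorems~\ref{thm:region} and~\ref{thm:jam} below. The computation is in Appendix~\ref{app:sym}.
\end{proof}

For $L=1$ the minimum is attained by $F_1$, $F_2$ or $F_3$, and \eqref{eq:six} is the curve of \cite[Theorem~1]{Chen}. With more carriers each new bound is needed. The unique minimizer is $F_4$ for the ratios $(\frac12,\frac12,\frac12,3)$, $F_5$ for $(1,1,3)$, and $F_6$ for $(\frac12,\frac12,1)$.

\begin{corollary}\label{cor:triple}
For all coefficients, two symmetric carriers with $0\le\alpha_1<1$ and $\alpha_2\ge2$ have $\dsum=2$. For $\alpha_1=2/3$, their separate secure sum GDoF values are $2/3$ and $0$.
\end{corollary}
\begin{proof}
In \eqref{eq:six} the first sum equals $1$ and the other five are at least $1$. The separate values are the case $L=1$.
\end{proof}

The linear deterministic model illustrates the case $\alpha_2=2$. Let $v_k$ be the data of user $k$, let $u_k$ be a random mask generated by the \emph{other} transmitter, and let $D$ be the downward shift on the cross links of the weak carrier. On that carrier transmitter $k$ sends $v_k+Du_\ell$, so receiver~1 gets
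\[
v_1+D(v_2+u_2)+D^2u_1 .
\]
On the strong carrier transmitter $k$ sends $u_\ell$ on its upper levels and $v_k$ on its lower levels, so receiver~1 gets $u_1$ and $v_2+u_2$. These reveal nothing about either message, but they remove all the interference from the weak carrier.

We now turn to the general channel. For $r=(r_{k,a})\in[0,\infty)^{2\times3}$, $a\in\{1,2,3\}$ and $i,j\in\{0,1\}$, put
\[
\Lambda_k^{aij}(r)\defeq\sum_{b\le a}r_{k,b}+r_{\ell,2}+i\,r_{\ell,3}+j\,r_{k,3},\qquad
S_k^{aij}\defeq E_{k,a}+iA_k+jJ_k .
\]

\begin{theorem}\label{thm:region}
For every nonresonant channel, and hence for almost all coefficients, $\Dc$ is the set of pairs $d_k=r_{k,1}+r_{k,2}+r_{k,3}$, $k=1,2$, where $r\ge0$ satisfies
\begin{equation}\label{eq:region}
\Lambda_k^{aij}(r)\le\delta\bigl(S_k^{aij}\bigr)\qquad\text{for all }k,a,i,j.
\end{equation}
\end{theorem}
\begin{proof}
Achievability is proved in Section~\ref{sec:scheme}. For the converse, divide the bounds of Lemma~\ref{lm:outer} in Section~\ref{sec:converse} by $\frac12\log P$, and pass to a subsequence along which the six normalized layer rates converge.
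\end{proof}

Separate coding over $L$ channels with regions $\Dc_1,\dots,\Dc_L$ gives their Minkowski sum. The next result shows that Corollary~\ref{cor:triple} is extremal.

\begin{theorem}\label{thm:three}
The parallel composition of any $L$ nonresonant channels satisfies
\[
\Dc_1+\dots+\Dc_L\ \subseteq\ \Dc\ \subseteq\ 3\,(\Dc_1+\dots+\Dc_L).
\]
The constant $3$ cannot be reduced, even for two symmetric carriers.
\end{theorem}
\begin{proof}
The inclusions are proved in Appendix~\ref{app:three}. Sharpness is Corollary~\ref{cor:triple}.
\end{proof}

\begin{theorem}\label{thm:jam}
The largest secure sum GDoF of jamming-free codes is $p_1+p_2$. For a nonresonant channel, $\dsum>p_1+p_2$ if and only if, for at least one $k$, all three of the following hold:
\begin{equation}\label{eq:crit}
\delta(E_{k,3})>p_k,\qquad \delta(E_{k,1}+J_k)>p_k,\qquad \delta(E_{\ell,1}+A_\ell)>p_\ell .
\end{equation}
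If neither user satisfies \eqref{eq:crit}, then, resonant or not, the gap between GWC-TIN and the secure sum capacity stays bounded as $P\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:jam}.
\end{proof}

The three conditions ask for room, outside the private signal spaces, for the masked signal at receiver $k$, for its mask at receiver $k$, and for their aligned sum at receiver $\ell$. On a symmetric carrier they read $0<\alpha<2$, $\alpha>2/3$ and $\alpha>1/2$.

\section{Cooperative Jamming Scheme}\label{sec:scheme}

Fix a nonresonant channel, a solution $r$ of \eqref{eq:region}, a number $\epsilon\in(0,1)$ and an integer $Q\ge4$. Asymptotic notation refers to $P\to\infty$ with these fixed.

\subsubsection{Random directions}
Take disjoint index sets $\Ic_{k,a}$ of sizes
\begin{equation}\label{eq:sizes}
|\Ic_{k,a}|=\Bigl\lfloor\frac{(1-\epsilon)\,r_{k,a}\log P}{2\log(4Q)}\Bigr\rfloor,
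\end{equation}
and let $\Ic_k\defeq\bigcup_a\Ic_{k,a}$. For each $\nu\in\Ic_{k,a}$, independently, draw
\[
(g_\nu,f_\nu)\sim\Nc\bigl(0,\ \Cov((x_k^*,x_\ell^*)\mid o_{k,a})\bigr),\qquad e_\nu\defeq G_{\ell k}g_\nu+G_{\ell\ell}f_\nu .
\]
Here $g_\nu$ is a data direction for transmitter $k$, $f_\nu$ is the matching jamming direction for transmitter $\ell$, and $e_\nu$ is their misalignment at receiver $\ell$. These vectors are drawn once and become part of the code.

The vectors $g_\nu$ and $f_\nu$ have covariance at most $I$. So does $e_\nu$, because $o_{k,a}$ contains $y_\ell^*$ and therefore $\Cov(e_\nu)=\Cov(z_\ell\mid o_{k,a})$. For $a=2$ we likewise have $\Cov(G_{k\ell}f_\nu)=\Cov(\tilde z_k\mid o_{k,2})\preceq I$. For $a=1$ we have $f_\nu=0$. There are $O(\log P)$ indices, so by Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:good}
\|g_\nu\|,\|f_\nu\|,\|e_\nu\|\le\log P\ \text{ for all }\nu,\qquad \|G_{k\ell}f_\nu\|\le\log P\ \text{ for }\nu\in\Ic_{k,2}.
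\end{equation}

\subsubsection{Signal mapping and alignment}
Let all symbols $m_\nu,u_\nu$ be independent and uniform on $\{0,\dots,Q-1\}$. With $\xi\defeq(\log P)^{-3}$, set
\[
v_k\defeq(m_\nu)_{\nu\in\Ic_k},\qquad
x_k\defeq\xi\Bigl(\sum_{\nu\in\Ic_k}m_\nu g_\nu-\sum_{\nu\in\Ic_\ell}u_\nu f_\nu\Bigr).
\]
Write $\sigma_\nu\defeq m_\nu+u_\nu$. Substituting $G_{12}g_\nu=e_\nu-G_{11}f_\nu$ for $\nu\in\Ic_2$ gives $y_1=\mu+\eta+z_1$, where
\begin{align}
\mu&\defeq\xi\Bigl(\sum_{\Ic_1}m_\nu G_{11}g_\nu-\sum_{\Ic_{1,3}}u_\nu G_{12}f_\nu-\sum_{\Ic_{2,2}\cup\Ic_{2,3}}\sigma_\nu G_{11}f_\nu\Bigr),\label{eq:mu}\\
\eta&\defeq\xi\sum_{\Ic_2}m_\nu e_\nu-\xi\sum_{\Ic_{1,2}}u_\nu G_{12}f_\nu .\nonumber
\end{align}
Under \eqref{eq:good}, the inputs and both terms of $\eta$ have norm $O(1/\log P)$. We take $P$ so large that these norms are at most $1/2$.

\begin{lemma}\label{lm:error}
Let $z'\sim\Nc(0,I)$ be independent of everything else. Given the directions, $v_1$ can be estimated from $\mu+z'$ with an error probability whose average over the directions tends to zero.
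\end{lemma}
\begin{proof}
See Section~\ref{sec:error}.
\end{proof}

The same holds at receiver~2. By Markov's inequality, for each large $P$ we can fix directions that satisfy \eqref{eq:good} and make both error probabilities $o(1)$.

\subsubsection{Secure rate analysis}
At the intended receiver,
\begin{align}
\Imu(v_1;y_1)&\ge\Imu(v_1;\mu+z')-\Imu(v_1;\mu+z'\mid y_1)\nonumber\\
&\ge\Imu(v_1;\mu+z')-\hen(z'-z_1-\eta)+\hen(z')\nonumber\\
&\ge(1-o(1))\,|\Ic_1|\log Q-1-\tfrac{N_1}2\log3,\label{eq:mainrate}
\end{align}
where \eqref{eq:mainrate} uses Fano's inequality, $\|\eta\|\le1$ and the Gaussian bound on differential entropy.

To bound the leakage, give receiver~1 the symbols $(u_\nu)_{\Ic_1}$ and $(\sigma_\nu)_{\Ic_2}$ in addition to $v_1$. These carry at most $|\Ic_2|\bigl(\log(2Q-1)-\log Q\bigr)\le|\Ic_2|$ bits about $v_2$. Once they are known, $y_1$ is equivalent to $\xi\sum_{\Ic_2}m_\nu e_\nu+z_1$, whose signal part has norm at most $1$. Hence
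\begin{equation}\label{eq:leak}
\Imu(v_2;y_1\mid v_1)\le|\Ic_2|+N_1/2 .
\end{equation}

By \eqref{eq:mainrate}, \eqref{eq:leak} and their counterparts at receiver~2,
\[
\Imu(v_k;y_k)-\Imu(v_k;y_\ell\mid v_\ell)\ge|\Ic_k|\bigl((1-o(1))\log Q-1\bigr)-O(1).
\]
This difference is positive for large $P$ if $d_k>0$. It is exactly zero if $d_k=0$, since $v_k$ is then constant. Lemma~\ref{lm:code} therefore achieves the GDoF pair $(1-\epsilon)\frac{\log Q-1}{\log Q+2}\,(d_1,d_2)$. Letting $Q\to\infty$ and $\epsilon\to0$ proves the achievability in Theorem~\ref{thm:region}.

\section{Proof of Lemma~\ref{lm:error}}\label{sec:error}

Use a minimum distance decoder for all the symbols $m_\nu,u_\nu,\sigma_\nu$ that appear in \eqref{eq:mu}, and keep only its estimate of $v_1$. Let $\Delta=(\Delta m,\Delta u,\Delta\sigma)$ denote a difference of two symbol tuples. Each coordinate is an integer with fewer than $4Q$ possible values. Let $\mu(\Delta)$ be \eqref{eq:mu} evaluated at $\Delta$.

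An error in $v_1$ requires $\mu(\Delta)^\T z'\ge\|\mu(\Delta)\|^2/2$ for some $\Delta$ with $\Delta m\ne0$. For a given $\Delta$ this has probability at most $\exp(-\|\mu(\Delta)\|^2/8)$. Over the random directions, $\mu(\Delta)$ is a centered Gaussian vector. Writing its covariance as $\xi^2K_\Delta$, the average error probability is at most
\begin{equation}\label{eq:union}
\sum_{\Delta:\,\Delta m\ne0}\det\bigl(I+\xi^2K_\Delta/4\bigr)^{-1/2}.
\end{equation}

Assign to each $\Delta$ a type $(a,i,j)$ as follows.
\begin{itemize}
\item $a$ is the largest index for which $\Delta m$ is nonzero on $\Ic_{1,a}$.
\item $i=0$ if $\Delta\sigma$ vanishes on $\Ic_{2,3}$, and $i=1$ otherwise.
\item $j=0$ if $\Delta u=\lambda\,\Delta m$ on $\Ic_{1,3}$ for some $\lambda$, and $j=1$ otherwise.
\end{itemize}
If $j=0$ and $a<3$, then $\Delta u=0$. If $j=0$ and $a=3$, then $\lambda$ is one of at most $4Q^2$ rational numbers, which do not depend on $P$. Counting the free coordinates and using \eqref{eq:sizes}, the number of differences of type $(a,i,j)$ is at most
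\begin{equation}\label{eq:count}
4Q^2\,P^{(1-\epsilon)\Lambda/2},\qquad\Lambda\defeq\Lambda_1^{aij}(r).
\end{equation}
If the type occurs, then $\Ic_{1,a}$ is nonempty, so $\Lambda\ge r_{1,a}>0$.

The directions for different $\nu$ are independent, so $K_\Delta$ is a sum of positive semidefinite terms, one for each $\nu$. For $\nu\in\Ic_{2,3}$ we have $\Cov(G_{11}f_\nu)=A_1$. These indices therefore contribute at least $iA_1$. For the indices in $\Ic_1$ there are three cases.

\emph{Case 1: $a<3$.} Some index of $\Ic_{1,a}$ contributes at least $E_{1,a}$. Since $\Delta m$ vanishes on $\Ic_{1,3}$, that set contributes $\|\Delta u\|^2J_1\succeq jJ_1$. Thus $K_\Delta\succeq S_1^{aij}$.

\emph{Case 2: $a=3$ and $j=1$.} Now $\Delta m$ and $\Delta u$ are linearly independent on $\Ic_{1,3}$. So there are $\nu,\nu'\in\Ic_{1,3}$ for which the integer matrix
\[
B=\begin{pmatrix}\Delta m_\nu&-\Delta u_\nu\\ \Delta m_{\nu'}&-\Delta u_{\nu'}\end{pmatrix}
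\]
is nonsingular. The matrix $B^\T B$ has determinant at least $1$ and trace at most $4Q^2$, so $B^\T B\succeq I/(4Q^2)$. Fix a vector $w$, and let $U=(w^\T G_{11}g_\nu,\ w^\T G_{12}f_\nu)^\T$. The directions at $\nu$ and $\nu'$ have the same law, so these two indices contribute to $w^\T K_\Delta w$ the amount
\[
\E\|BU\|^2\ge\frac{\E\|U\|^2}{4Q^2}=\frac{w^\T(E_{1,3}+J_1)w}{4Q^2}.
\]
Thus $K_\Delta\succeq S_1^{3i1}/(4Q^2)$.

\emph{Case 3: $a=3$ and $j=0$.} Some index of $\Ic_{1,3}$ contributes at least $T_1(\lambda)$. Thus $K_\Delta\succeq T_1(\lambda)+iA_1$. By \eqref{eq:nonres}, this matrix has exponent at least $\delta(S_1^{3i0})$.

In each case $K_\Delta\succeq S/(4Q^2)$, where $S$ belongs to a fixed finite list and $\delta(S)\ge\Lambda$ by \eqref{eq:region}. For $0<\kappa\le1$ we have $\det(I+\kappa S)\ge\kappa^{N_1}\det(I+S)$. Taking $\kappa=\xi^2/(16Q^2)=P^{-o(1)}$, each term of this type in \eqref{eq:union} is at most $P^{-\Lambda/2+o(1)}$, uniformly in $\Delta$. By \eqref{eq:count}, the type contributes at most $P^{-\epsilon\Lambda/2+o(1)}\to0$. There are at most twelve types, so the lemma follows. \hfill$\square$

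\section{Converse}\label{sec:converse}

The outer bound holds at every $P$ and needs no condition on the matrices.

\begin{lemma}\label{lm:outer}
There is a constant $C$, depending only on the antenna numbers, such that every achievable pair can be split as $R_k=\rho_{k,1}+\rho_{k,2}+\rho_{k,3}$ with $\rho\ge0$ and
\begin{equation}\label{eq:outer}
\Lambda_k^{aij}(\rho)\le\tfrac12\log\det\bigl(I+S_k^{aij}\bigr)+C\qquad\text{for all }k,a,i,j.
\end{equation}
\end{lemma}

The rest of this section proves Lemma~\ref{lm:outer}. We drop the superscript $n$, and matrices act on sequences symbol by symbol. We write $X\lesssim Y$ if $X\le Y+C'n$ for a constant $C'$ that depends only on the antenna numbers. By Fano's inequality, a code with small enough $\epsilon$ has $\Hen(w_k\mid y_k)\lesssim0$ and $\Imu(w_k;y_\ell)\lesssim0$. Fix such a code.

\subsection{Quantized side information}

Call a random sequence $\zeta$ \emph{bounded} if $\sum_t\E\|\zeta(t)\|^2\lesssim0$. For $S\succeq0$ let $\Phi_S\defeq(I+S)^{-1/2}$. We say that a random variable $o$ \emph{locates $\zeta$ within $S$} if $\Phi_S(\zeta-\hat\zeta)$ is bounded for some function $\hat\zeta$ of $o$. This property is preserved when $S$ is increased, when a bounded sequence is added to $\zeta$, and when two sequences located by $o$ within $S$ are added.

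We say that $o$ \emph{determines} a discrete variable $\theta$ if $\Hen(\theta\mid o)\lesssim0$. In that case, for any discrete $X$ and any $Z$,
\begin{equation}\label{eq:det}
\Imu(X;\theta)\lesssim\Imu(X;o),\qquad\Hen(X\mid o,Z)\lesssim\Hen(X\mid\theta,Z).
\end{equation}
Let $[\cdot]$ round every coordinate to a nearest integer, and put $\langle\zeta\rangle_S\defeq[\Phi_S\zeta]$. All rounded variables below have finite second moments, and hence finite entropy.

\begin{lemma}\label{lm:tools}
(a) If $\zeta$ is integer valued and $o$ locates it within $S$, then $\Hen(\zeta\mid o)\lesssim\frac n2\log\det(I+S)$.

(b) The variable $\langle\zeta\rangle_S$ locates $\zeta$ within $S$. It is determined by any $o$ that locates $\zeta$ within $S$.

(c) Let $x=(x_1,x_2)$ and $x^*=(x_1^*,x_2^*)$. Let $V,W$ be matrices and $S=\Cov(Vx^*\mid Wx^*+z)$, with $z$ an independent standard Gaussian vector. For every bounded sequence $e$, the variable $Wx+e$ locates $Vx$ within $S$.
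\end{lemma}
\begin{proof}
(a) Let $U$ be independent of $(\zeta,o)$ and uniform on the unit cube. Then
\[
\Hen(\zeta\mid o)=\hen(\zeta+U\mid o)\le\hen\bigl(\Phi_S(\zeta-\hat\zeta+U)\bigr)+\tfrac n2\log\det(I+S).
\]
Since $\|\Phi_S\|\le1$, the sequence in the last entropy is bounded. Its differential entropy is therefore $\lesssim0$.

(b) For the first claim take $\hat\zeta=\Phi_S^{-1}\langle\zeta\rangle_S$. For the second, note that $o$ locates $\langle\zeta\rangle_S$ within $0$, and apply (a).

(c) Let $K(Wx^*+z)$ be the conditional mean of $Vx^*$, and let $B=[\,V-KW,\ -K\,]$. Then $BB^\T=S$, so $\|\Phi_SB\|\le1$. For the actual inputs, $Vx-K(Wx+e)=B\binom xe$. The sequence $\binom xe$ is bounded by the power constraint.
\end{proof}

Define
\[
s_{kk}\defeq[G_{kk}x_k],\qquad s_{k\ell}\defeq[G_{k\ell}x_\ell],\qquad\bar y_k\defeq s_{kk}+s_{k\ell}.
\]
The difference $y_k-\bar y_k$ is bounded. Hence $y_k$ determines $\bar y_k$, and also $\Imu(w_k;y_k\mid\bar y_k)\le\hen(y_k-\bar y_k)-\hen(z_k)\lesssim0$. It follows that
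\begin{equation}\label{eq:basic}
\Hen(w_k\mid\bar y_k)\lesssim0,\qquad\Imu(w_\ell;\bar y_k)\lesssim0 .
\end{equation}
Next define
\[
\omega_k\defeq\bigl(w_k,\ \langle G_{kk}x_k\rangle_{A_k},\ \langle G_{\ell k}x_k\rangle_{J_\ell}\bigr).
\]
This is a function of $(w_k,x_k)$. By \eqref{eq:basic} and Lemma~\ref{lm:tools}(b),(c), it is determined by $\bar y_k$.

\subsection{The layer rates of an arbitrary code}

Set
\begin{equation}\label{eq:gb}
\gamma_k\defeq\Imu(w_k;s_{\ell k}),\qquad\beta_k\defeq\Hen(s_{k\ell}\mid\omega_\ell).
\end{equation}
Thus $\gamma_k$ measures the part of $w_k$ that has to be masked, and $\beta_k$ measures the jamming from transmitter $\ell$ that reaches receiver $k$. Define
\[
n\rho_{k,1}\defeq nR_k-\gamma_k,\qquad n\rho_{k,2}\defeq(\gamma_k-\beta_k)^+,\qquad n\rho_{k,3}\defeq\min\{\gamma_k,\beta_k\}.
\]
The three rates are nonnegative and sum to $R_k$. We verify \eqref{eq:outer} for $k=1$; the case $k=2$ is symmetric.

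Let $\psi_0\defeq(w_2,s_{12})$ and $\psi_1\defeq\omega_2$. For $j\in\{0,1\}$, the variable $\psi_j$ is a function of $(w_2,x_2)$ that contains $w_2$. It locates $G_{12}x_2$ within $jJ_1$, and $\Hen(s_{12}\mid\psi_j)=j\beta_1$. The next lemma is the cost to receiver~1 of keeping $w_2$ secret.

\begin{lemma}\label{lm:key}
For $j\in\{0,1\}$ we have $\Hen(\bar y_1\mid\omega_1,\psi_j)\gtrsim\gamma_2+j\beta_1$.
\end{lemma}
\begin{proof}
By the chain rule,
\[
\Hen(\bar y_1\mid\omega_1,\psi_j)=\Hen(\bar y_1\mid\omega_1)-\Imu(\bar y_1;w_2\mid\omega_1)-\Imu(\bar y_1;\psi_j\mid\omega_1,w_2).
\]
The first term is at least $\Hen(\bar y_1\mid w_1,x_1)=\Hen(s_{12})$. The second is at most $\Imu(w_2;\bar y_1,\omega_1)\lesssim0$, by \eqref{eq:basic} and because $\bar y_1$ determines $\omega_1$. The third is at most $\Imu(s_{11},s_{12};\psi_j\mid\omega_1,w_2)$, which equals $\Imu(s_{12};\psi_j\mid w_2)$ because the transmitters are independent. Finally,
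\[
\Hen(s_{12})-\Imu(s_{12};\psi_j\mid w_2)=\Imu(w_2;s_{12})+\Hen(s_{12}\mid\psi_j)=\gamma_2+j\beta_1.\qedhere
\]
\end{proof}

\subsection{Proof of bound \eqref{eq:outer}}

Fix $a,i,j$, and let $\theta\defeq\langle G_{11}x_1\rangle_{E_{1,a}+iA_1}$. The pair $(\theta,\psi_j)$ locates both $G_{11}x_1$ and $G_{12}x_2$ within $S_1^{aij}$, so it also locates $\bar y_1$ within $S_1^{aij}$. Therefore
\begin{align}
\tfrac n2\log\det\bigl(I+S_1^{aij}\bigr)&\gtrsim\Hen(\bar y_1\mid\theta,\psi_j)\label{eq:c1}\\
&=\Imu(w_1;\bar y_1\mid\theta,\psi_j)+\Hen(\bar y_1\mid w_1,\theta,\psi_j)\nonumber\\
&\gtrsim\Hen(w_1\mid\theta)+\Hen(\bar y_1\mid w_1,\theta,\psi_j),\label{eq:c2}
\end{align}
where \eqref{eq:c1} is Lemma~\ref{lm:tools}(a), and \eqref{eq:c2} uses \eqref{eq:basic} and the independence of $\psi_j$ from $(w_1,\theta)$.

Consider the first term of \eqref{eq:c2}. By Lemma~\ref{lm:tools}(c), the variables $s_{21}$, $(\bar y_2,s_{12})$ and $\bar y_2$ locate $G_{11}x_1$ within $E_{1,1}$, $E_{1,2}$ and $E_{1,3}$, respectively. Lemma~\ref{lm:tools}(b), \eqref{eq:det} and \eqref{eq:basic} then give the following.
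\begin{itemize}
\item For every $a$, $s_{21}$ determines $\theta$. So $\Imu(w_1;\theta)\lesssim\gamma_1$.
\item For $a=2$, $(\bar y_2,s_{12})$ also determines $\theta$. So $\Imu(w_1;\theta)\lesssim\Imu(w_1;\bar y_2)+\Hen(s_{12}\mid\bar y_2)\lesssim\beta_1$, since $\bar y_2$ determines $\omega_2$.
\item For $a=3$, $\bar y_2$ determines $\theta$. So $\Imu(w_1;\theta)\lesssim0$.
\end{itemize}
In all three cases,
\begin{equation}\label{eq:c3}
\Hen(w_1\mid\theta)\gtrsim n\sum_{b\le a}\rho_{1,b}.
\end{equation}

Now consider the second term of \eqref{eq:c2}. If $i=1$, then $\omega_1$ determines $(w_1,\theta)$, because it contains $w_1$ and locates $G_{11}x_1$ within $A_1$. By \eqref{eq:det} and Lemma~\ref{lm:key}, the term is $\gtrsim\gamma_2+j\beta_1$. If $i=0$, we use instead that $(\omega_1,s_{21})$ determines $(w_1,\theta)$:
\begin{align*}
\Hen(\bar y_1\mid w_1,\theta,\psi_j)&\gtrsim\Hen(\bar y_1\mid\omega_1,s_{21},\psi_j)\\
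&\ge\Hen(\bar y_1\mid\omega_1,\psi_j)-\Hen(s_{21}\mid\omega_1)\ \gtrsim\ \gamma_2-\beta_2+j\beta_1 .
\end{align*}
The term is also at least $\Hen(\bar y_1\mid w_1,x_1,\psi_j)=j\beta_1$, so we may replace $\gamma_2-\beta_2$ by its positive part. Since $\gamma_2=n(\rho_{2,2}+\rho_{2,3})$ and $\beta_1\ge n\rho_{1,3}$, for both values of $i$ we obtain
\begin{equation}\label{eq:c4}
\Hen(\bar y_1\mid w_1,\theta,\psi_j)\gtrsim n(\rho_{2,2}+i\rho_{2,3}+j\rho_{1,3}).
\end{equation}
Substituting \eqref{eq:c3} and \eqref{eq:c4} into \eqref{eq:c2} proves \eqref{eq:outer}, and with it Lemma~\ref{lm:outer}. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

We found the secure GDoF region of every nonresonant two-user MIMO Gaussian interference channel with confidential messages. It shows that the decision to jam cannot be made one carrier at a time. For nonresonant channels, joint coding improves on the single-carrier optima by a factor of at most three, and the ratios $2/3$ and $2$ attain this factor. We have not determined the region of resonant channels, nor whether the outer bound of Lemma~\ref{lm:outer} is within a constant gap of capacity when jamming is needed.

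\appendices

\section{Proof of Lemma~\ref{lm:generic}}\label{app:generic}

(a) It suffices to treat $k=1$ and one value of $i$. If all entries of $G_{11}$ are fixed at zero, then $E_{1,3}=0$ and \eqref{eq:nonres} holds. Otherwise fix all coefficients and write
\[
\det\bigl(I+T_1(\lambda)+iA_1\bigr)=\frac{\sum_b\pi_b(\lambda)P^{\kappa_b}}{D(P)}.
\]
Here the sum is finite, the $\pi_b$ are nonzero polynomials, $\kappa_1>\kappa_2>\cdots$, and $D$ does not depend on $\lambda$. Let $Z$ be the finite set of roots of $\pi_1$. At every real $\lambda\notin Z$ the exponent $\delta(T_1(\lambda)+iA_1)$ takes its maximum over $\lambda$. In particular it is at least its value at $\lambda=0$.

Now replace $G_{11}$ by $\tau G_{11}$, for a constant $\tau>0$. This leaves $y_2^*$ unchanged, so $T_1(\lambda)$ becomes $\tau^2T_1(\lambda/\tau)$. The new $A_1$ lies between $\min\{1,\tau^2\}A_1$ and $\max\{1,\tau^2\}A_1$, because
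\[
w^\T A_1w=\min_{w'}\bigl\{\|G_{11}^\T(w-w')\|^2+\|G_{12}^\T w'\|^2+\|w'\|^2\bigr\}.
\]
Constant factors do not affect exponents. Hence the new channel can violate \eqref{eq:nonres} only if $\lambda/\tau\in Z$ for a nonzero rational $\lambda$. This leaves countably many bad values of $\tau$.

The exponents are pointwise limits of continuous functions of the coefficients, so the set of coefficients violating \eqref{eq:nonres} is a Borel set. With the other three matrices fixed, it meets every ray in the coefficient space of $G_{11}$ in a countable set. By polar coordinates and Fubini's theorem it has measure zero.

(b) For single antennas, direct computation gives
\[
T_1(\lambda)=\frac{G_{11}^2+\lambda^2G_{12}^2+(G_{11}G_{22}+\lambda G_{12}G_{21})^2}{1+G_{21}^2+G_{22}^2}.
\]
Fix a rational $\lambda$. Under either hypothesis, $|1+\lambda G_{12}G_{21}/(G_{11}G_{22})|$ is bounded away from zero for large $P$. So $T_1(\lambda)$ is at least a positive constant times $T_1(0)$. The same holds for $T_2$.

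(c) All the matrices in \eqref{eq:nonres} are block diagonal, and $\delta$ is additive over blocks. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

The channel is nonresonant by Lemma~\ref{lm:generic}(b),(c). On one carrier,
\begin{align*}
E_{1,1}&=\frac{G_{11}^2}{1+G_{21}^2},&\delta(E_{1,1})&=(1-\alpha)^+,\\
E_{1,3}&=\frac{G_{11}^2(1+G_{22}^2)}{1+G_{21}^2+G_{22}^2},&\delta(E_{1,3})&=(2-\max\{1,\alpha\})^+,\\
A_1&=\frac{G_{11}^2(1+G_{12}^2)}{1+G_{11}^2+G_{12}^2},&\delta(A_1)&=\min\{1,\alpha\},\\
J_1&=\frac{G_{12}^2(1+G_{21}^2)}{1+G_{21}^2+G_{22}^2},&\delta(J_1)&=(2\alpha-\max\{1,\alpha\})^+.
\end{align*}
For $L$ carriers, the exponent of a sum of these matrices is found by taking the largest exponent on each carrier and adding over carriers. The values are the same for both users, so we write $E_1,E_3,A,J$ and $p=\delta(E_1)$.

Given a solution $r$ of \eqref{eq:region}, let $d=(d_1+d_2)/2$ and $s=(r_{1,3}+r_{2,3})/2$. Then $0\le s\le d$. Averaging \eqref{eq:region} over $k$, for $a=1$ and for $a=3$, gives
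\begin{equation}\label{eq:symlp}
d+(i+j-1)s\le\delta(E_1+iA+jJ),\qquad d+(i+j)s\le\delta(E_3+iA+jJ)
\end{equation}
for $i,j\in\{0,1\}$. Conversely, if $0\le s\le d$ and \eqref{eq:symlp} holds, then $(r_{k,1},r_{k,2},r_{k,3})=(d-s,0,s)$ satisfies \eqref{eq:region}. Its constraints with $a=2$ follow from those with $a=1$.

The pair $(d,s)=(p,0)$ is feasible, so we may assume $d\ge p$. One constraint in \eqref{eq:symlp} is $s\ge d-p$, and none of the others is helped by increasing $s$. Taking $s=d-p$, the largest feasible $d$ is the minimum of
\begin{gather*}
\delta(E_3),\qquad\delta(E_1+J),\qquad\frac{2p+\delta(E_3+A+J)}3,\\
\delta(E_1+A),\qquad\frac{p+\delta(E_3+A)}2,\qquad\frac{p+\delta(E_1+A+J)}2,\qquad\frac{p+\delta(E_3+J)}2 .
\end{gather*}
The first six expressions are $\sum_mF_b(\alpha_m)$ for $b=1,\dots,6$. The seventh is at least the third, since $\delta(E_3+J)=\delta(E_3+A+J)=\sum_m\max\{1,\alpha_m\}\ge p$. This proves \eqref{eq:six}.

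The nonstrict form of each inequality in \eqref{eq:crit} holds on every carrier. So each strict inequality holds for the composition exactly when it holds on at least one carrier. By the exponents above, on one carrier the three inequalities are $0<\alpha<2$, $\alpha>2/3$ and $\alpha>1/2$. The second implies the third, and Theorem~\ref{thm:jam} gives the last claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

The composition is nonresonant, and the right-hand sides of \eqref{eq:region} add over its blocks. Adding solutions for the blocks gives the first inclusion. Since $c_k$ is also additive, the second inclusion follows once we show that every nonresonant channel satisfies
\begin{equation}\label{eq:box}
[0,c_1/3]\times[0,c_2/3]\ \subseteq\ \Dc\ \subseteq\ [0,c_1]\times[0,c_2].
\end{equation}
The right inclusion is \eqref{eq:region} with $a=3$ and $i=j=0$. For the left one we first prove
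\begin{equation}\label{eq:threeineq}
c_k-q_k\le\delta(J_k),\qquad c_k-p_k\le\delta(A_\ell),\qquad q_k-p_k\le p_\ell .
\end{equation}

Take $k=1$ and $\zeta=G_{11}x_1^*$. Let $\zeta'$ be a linear function of $x_2^*$, let $o$ be $o_{1,2}$ or $o_{1,3}$, and let $z',z''$ be fresh standard Gaussian noises. Data processing gives $\Imu(\zeta+z'';\zeta'+z'\mid o)\le\Imu(\zeta';\zeta'+z'\mid o)$. In terms of exponents,
\begin{equation}\label{eq:dp}
\delta\bigl(\Cov(\zeta\mid o)\bigr)-\delta\bigl(\Cov(\zeta\mid o,\zeta'+z')\bigr)\le\delta\bigl(\Cov(\zeta'\mid o)\bigr).
\end{equation}
With $\zeta'=G_{12}x_2^*$ and $o=o_{1,3}$, this is the first inequality of \eqref{eq:threeineq}.

Next take $\zeta'=G_{22}x_2^*$. From $o$ and $\zeta'+z'$ one can compute $G_{21}x_1^*+z_2-z'$. Hence
\[
\Cov(\zeta\mid o,\zeta'+z')\preceq G_{11}\bigl(I+\tfrac12G_{21}^\T G_{21}\bigr)^{-1}G_{11}^\T\preceq2E_{1,1}.
\]
Also $\Cov(\zeta'\mid o_{1,3})=A_2$ and $\Cov(\zeta'\mid o_{1,2})\preceq\Cov(\zeta'\mid G_{12}x_2^*+\tilde z_1)=E_{2,1}$. So \eqref{eq:dp} with $o=o_{1,3}$ and $o=o_{1,2}$ gives the second and third inequalities.

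Now choose
\[
(r_{k,1},r_{k,2},r_{k,3})=\tfrac13\,(p_k,\ q_k-p_k,\ c_k-q_k).
\]
We split $\Lambda_k^{aij}(r)$ into three parts and apply \eqref{eq:threeineq}.
\begin{itemize}
\item The part $\sum_{b\le a}r_{k,b}$ equals $\delta(E_{k,a})/3$.
\item The part $j\,r_{k,3}$ is at most $\delta(jJ_k)/3$.
\item The part $r_{\ell,2}+i\,r_{\ell,3}$ is at most $p_k/3$ if $i=0$, and at most $\delta(A_k)/3$ if $i=1$.
\end{itemize}
By monotonicity each part is at most $\delta(S_k^{aij})/3$. Thus \eqref{eq:region} holds and $(c_1/3,c_2/3)\in\Dc$. Rates can always be reduced, so \eqref{eq:box} follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:jam}}\label{app:jam}

\emph{Jamming-free codes.} In the notation of Section~\ref{sec:converse}, the pair $(y_\ell,x_\ell)$ locates $s_{\ell k}$ within $0$, and so determines it. Hence
\[
\gamma_k\le\Imu(w_k;y_\ell)+\Hen(s_{\ell k}\mid y_\ell)\lesssim\Hen(x_\ell\mid y_\ell).
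\]
Under \eqref{eq:free} we get $R_k=\rho_{k,1}+\gamma_k/n=\rho_{k,1}+o(\log P)$. Bound \eqref{eq:outer} with $a=1$ and $i=j=0$ then gives $d_k\le p_k$. By \eqref{eq:tin}, GWC-TIN attains $(p_1,p_2)$.

\emph{Sufficiency of \eqref{eq:crit}.} Suppose that it holds for $k=1$. Take $r_{1,1}=p_1$, $r_{2,1}=p_2$, $r_{1,3}=s>0$, and all other entries zero. At receiver~1, the left side of \eqref{eq:region} equals $p_1$ unless $a=3$ or $j=1$. In those cases it is at most $p_1+2s$, while the right side exceeds $p_1$. At receiver~2 the left side is $p_2+is$, and the right side exceeds $p_2$ when $i=1$. Every right side at receiver $k$ is at least $p_k$. So $r$ is feasible for small $s$, and Theorem~\ref{thm:region} gives $\dsum>p_1+p_2$.

\emph{Necessity and the bounded gap.} Suppose that for each user some inequality of \eqref{eq:crit} fails, and select one failing inequality per user. For receiver $k$ choose the indices as follows.
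\begin{itemize}
\item $a=3$ if the first inequality was selected for user $k$, and $a=1$ otherwise.
\item $j=1$ if the second was selected for user $k$, and $j=0$ otherwise.
\item $i=1$ if the third was selected for user $\ell$, and $i=0$ otherwise.
\end{itemize}
Then $S_k^{aij}=E_{k,1}+S'+S''$, with $S'\in\{0,\ E_{k,3}-E_{k,1},\ J_k\}$ and $S''\in\{0,A_k\}$. By the selection, $\delta(E_{k,1}+S')=\delta(E_{k,1}+S'')=p_k$. So \eqref{eq:submod} gives $\delta(S_k^{aij})=p_k$.

Add the two chosen instances of \eqref{eq:outer}. The rate $\rho_{k,1}$ appears at receiver $k$, and $\rho_{k,2}$ appears at receiver $\ell$. The rate $\rho_{k,3}$ appears through the inequality selected for user $k$. With \eqref{eq:delta} we obtain
\[
R_1+R_2\le\frac{p_1+p_2}2\log P+O(1).
\]
This step does not use nonresonance. Comparing with \eqref{eq:tin} completes the proof. \hfill$\square$

\end{document}
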